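# THE COST OF CONJUGATE–GRADIENT TRIAL STEPS IN TRUST–REGION INTERIOR–POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust–region interior–point algorithms of Dennis and Vicente for simple bounds run conjugate gradients with the preconditioner $D^{2p}$, where $D$ is the Coleman–Li scaling. We count the Hessian–vector products needed to reach accuracy $\epsilon$ from near a nondegenerate minimizer with active bounds, using exact Hessians. For $p>\frac12$, an unscaled trust region and zero truncation tolerance, the worst–case count is asymptotic to $A\ln^2(1/\epsilon)$ with an explicit constant $A$. Here the dimension may grow with $1/\epsilon$, subject to a polylogarithmic restriction on the active bounds and the starting point. No method that takes feasible steps in the same Krylov subspaces, under a sign condition, improves the constant. For $p=\frac12$ the count is $O(\ln(1/\epsilon))$. For $p=1$ and every fixed positive tolerance, there is a strongly convex quadratic in three variables on which the error decays only like $1/k$ from an open set of starting points.

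**Keywords.** trust–region methods, interior–point algorithms, affine scaling, truncated conjugate gradients, lower complexity bounds, simple bounds.

**AMS subject classification.** 65F10, 90C30, 90C51, 90C60

**1. Introduction.** Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } a\le x\le b, \tag{1}$$

where $x\in\mathbb R^n$ and some bounds may be infinite. The scaling of Coleman and Li [2] is the diagonal matrix $D(x)$ whose $i$th entry is $b_i-x_i$ if $(\nabla f(x))_i<0$, and $x_i-a_i$ otherwise. The entry is $1$ when the bound in question is infinite.

Dennis and Vicente [4] compute trial steps for (1) by the conjugate–gradient method of Steihaug [12] and Toint [13], preconditioned by $D(x)^{2p}$ with $p\ge\frac12$. They stop when the step covers a fraction $\sigma$ of the distance to a bound, or when the scaled residual has fallen by a factor $\epsilon_1$. They omit the diagonal term that Coleman and Li add to the Hessian. Their convergence theorem is the same for all $p\ge\frac12$, and their experiments, with $p=1$, count function and gradient evaluations.

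We ask how many conjugate–gradient iterations these algorithms need in total, and whether a better Krylov solver could need fewer. Let $\kappa$ bound the condition number of the scaled Hessian in the free variables. For $p>\frac12$ put

$$q=2p-1,\qquad \theta=\max_{0\le u\le1}u^{1/q}(1-\sigma u),\qquad \omega=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad A=\frac{q}{2\,\omega\ln(1/\theta)}. \tag{2}$$

If $p=1$ and $\sigma\ge\frac12$, then $\theta=1/(4\sigma)$, and $A\approx\sqrt\kappa/(4\ln 4\sigma)$ for large $\kappa$. Write $\Lambda=\ln(1/\epsilon)$. We obtain three results near a nondegenerate minimizer with active bounds, with exact Hessians and exact arithmetic.

1. With $p>\frac12$, an unscaled trust region and $\epsilon_1=0$, the algorithm needs at most $A\Lambda^2+O(\Lambda\ln\Lambda)$ products, provided that a size parameter $M$, defined in (3), is polynomial in $\Lambda$. With $p=\frac12$ it needs $O(\Lambda)$.
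2. For $p>\frac12$ there is a convex quadratic with $O(\Lambda^2)$ variables on which every *scaled Krylov method* (Section 4) needs $A\Lambda^2-O(\Lambda\ln\Lambda)$ products. Thus the solver of [4], with $\epsilon_1=0$, is optimal in this class, constant included.
3. With $p=1$ and any fixed $\epsilon_1\in(0,1)$, the algorithm can need order $1/\epsilon$ iterations on a strongly convex quadratic in three variables.

The square has a simple cause. To move a variable at distance $z$ a fixed fraction of the way to its bound, the residual polynomial needs a root of size about $z^q$. This root multiplies the error in the free variables by $z^{-q}$, and undoing that costs about $q\ln(1/z)/\omega$ products. The cost recurs at every scale of $z$.

Earlier local results concern outer iterations. Coleman and Li [2] and Heinkenschloss, Ulbrich and Ulbrich [7] obtain quadratic convergence with the diagonal term. Hager, Mair and Zhang [6] prove R–linear convergence of a differently scaled gradient method. Tseng, Bomze and Schachinger [14] give sublinear rates for power scalings of the gradient. For linear programs, Tseng and Luo [15] give a linear rate that depends on the dimension. The recursion behind $\theta$ is, for $p=1$, the Dikin process of Bruin, Fokkink, Gu and Roos [1].

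Products are counted by O'Neill and Wright [9], whose global upper bounds for a barrier method are polynomial in $1/\epsilon$. Rebjock and Boumal [10] study truncated conjugate gradients with a cluster of tiny eigenvalues. In their setting the solver stops before it detects the cluster, whereas here it must detect it. For unconstrained quadratics the optimal count is of order $\sqrt\kappa\,\Lambda$ (Nemirovsky and Yudin [8]; see also Shamir [11]), and our lower bound uses the classical Chebyshev argument for that fact. We know of no earlier $\Lambda^2$ lower bound for affine scaling. The third result contrasts with the theorem of Dembo, Eisenstat and Steihaug [3] that a fixed relative tolerance gives inexact Newton methods a linear rate.

Section 2 states the algorithm and the assumptions. Sections 3, 4 and 5 prove the three results, and Section 6 concludes. Unless marked otherwise, $\|\cdot\|$ is the $\ell_2$ norm.

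**2. Trial steps and assumptions.**

**2.1. The algorithm.** Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$, $D_k=D(x_k)$ and $P_k=D_k^{2p}$. The scaled gradient and Hessian are $\hat g_k=D_k^pg_k$ and $\hat H_k=D_k^pH_kD_k^p$. The model and its feasible region are

$$\Psi_k(s)=f_k+g_k^Ts+\tfrac12s^TH_ks,$$
$$\Omega_k=\{s:\ \|S_k^{-1}s\|\le\delta_k,\ \ \sigma(a-x_k)\le s\le\sigma(b-x_k)\}.$$

The trust region is scaled if $S_k=D_k^p$ and unscaled if $S_k=I$. The following combines Algorithms 3.1 and 5.1 of [4], with constant $\sigma$ and with $\epsilon_1=0$ allowed.

ALGORITHM 2.1 (TRIP ALGORITHM WITH CONJUGATE–GRADIENT STEPS).

1. Choose $a<x_0<b$, $\delta_0>0$, $p\ge\frac12$, $\sigma,\eta\in(0,1)$ and $\epsilon_1\in[0,1)$.
2. For $k=0,1,\ldots$, set $s^0=0$, $r_0=-g_k$, $d_0=P_kr_0$, and do the following.
   - 2.1. For $j=0,1,\ldots$:
     - Let $\gamma_j=r_j^TP_kr_j/d_j^TH_kd_j$ if the denominator is positive, and $\gamma_j=\infty$ otherwise. Let $\tau_j=\max\{\tau: s^j+\tau d_j\in\Omega_k\}$.
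     - If $\gamma_j>\tau_j$, set $s_k=s^j+\tau_jd_j$ and go to 2.2.
     - Set $s^{j+1}=s^j+\gamma_jd_j$ and $r_{j+1}=r_j-\gamma_jH_kd_j$.
     - If $r_{j+1}^TP_kr_{j+1}\le\epsilon_1^2\,r_0^TP_kr_0$, set $s_k=s^{j+1}$ and go to 2.2.
     - Set $d_{j+1}=P_kr_{j+1}+(r_{j+1}^TP_kr_{j+1}/r_j^TP_kr_j)\,d_j$.
   - 2.2. If $f_k-f(x_k+s_k)\ge\eta\,(f_k-\Psi_k(s_k))$, set $x_{k+1}=x_k+s_k$ and choose $\delta_{k+1}\ge\delta_k$. Otherwise keep $x_k$ and reduce the radius.

Let $j_k$ be the number of passes through 2.1, each of which uses one product with $H_k$. The *cost* of a run is $\sum_k j_k$. The *path* of iteration $k$ is the polygon through $s^0,s^1,\ldots,s_k$. We use three standard consequences of conjugacy; see [12].

- **F1.** A point $s$ of the path is $\sum\ell_id_i$ with $0\le\ell_i\le\gamma_i$. Hence $s=P_k\sum\pi_ir_i$ with $\pi_i\ge\ell_i$. Here $r_i=-\nabla\Psi_k(s^i)$ and $r_i^Ts^i=0$. We write $t(s)=\sum\pi_i$.
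- **F2.** $\Psi_k$ does not increase along the path, and $g_k^Ts+s^TH_ks=\sum\ell_i(\ell_id_i^TH_kd_i-r_i^TP_kr_i)\le0$.
- **F3.** The point $s^j$ minimizes $\Psi_k$ over the steps $-\varphi(P_kH_k)P_kg_k$ with $\varphi$ a polynomial of degree less than $j$. Moreover, $\gamma_j\ge1/\|\hat H_k\|$.

**2.2. What to assume at the solution.** After a translation and reflections, the minimizer is $0$, $f(0)=0$, and all active bounds are lower bounds. Write $x=(y,z)$, where $y$ holds the free variables and $z\in\mathbb R^m$ the active ones. We suppose that both groups are nonempty. Fix $L\ge\kappa>1$.

- **A1.** On the feasible points with $\|x\|\le1/L$, the Hessian of $f$ is bounded by $L$ and has Lipschitz constant $L$.
- **A2.** $\nabla_yf(0)=0$, and $\lambda=\nabla_zf(0)$ has entries in $[1/L,L]$.
- **A3.** $\nabla^2_{yy}f(0)\succeq I/L$, and the finite bounds on $y$ have absolute values in $[1/L,L]$.
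- **A4.** The condition number of $E^p\nabla^2_{yy}f(0)E^p$ is at most $\kappa$ for every diagonal $E$ with $E_{ii}\in\{|a_i|,|b_i|\}$, where infinite values are replaced by $1$.

Any minimizer with a locally Lipschitz Hessian, strict complementarity and a positive definite reduced Hessian satisfies A1–A4 for some $L$ and $\kappa$. The size parameter of a strictly feasible starting point $x_0=(y_0,z_0)$ is

$$M=1+m+f(x_0)/\|z_0\|_\infty. \tag{3}$$

In Sections 3 and 4, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $L,\kappa,p,\sigma,\eta,\delta_0$. In particular they do not depend on the dimension. By Taylor's theorem there is such a constant $\varrho$ for which feasible points with $\|x\|\le\varrho$ satisfy

$$c(\|y\|^2+\|z\|_1)\le f(x)\le C(\|y\|^2+\|z\|_1),\qquad \|x\|^2\le Cf(x), \tag{4}$$

$$v^T\nabla^2f(x)v\ge c\|v_y\|^2-C\|v_z\|^2\quad\text{for all } v. \tag{5}$$

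At these points $D(x)$ has the entries $z_i$ in the active variables, and entries in $[c,C]$ in the free ones. Let $\mathcal N$ be the set of strictly feasible points with $\|x\|\le\varrho$ and $f(x)\le\bar f$. Here $\bar f\le\varrho^2/2$ is a sufficiently small constant of the same kind.

**3. Local complexity result.** Throughout this section A1–A4 hold and $S_k=I$. In the three lemmas, $x_k=(y,z)\in\mathcal N$ and $\delta_k\ge\delta_0$.

LEMMA 3.1. *Every point $s$ of the path satisfies $\|s\|\le C\sqrt{f_k}$, $\Psi_k(s)\ge-f_k$, and*

$$(s_z)_i=-t(s)\,\lambda_iz_i^{2p}\,\bigl(1+O(\sqrt{f_k})\bigr). \tag{6}$$

*No residual vanishes, and the only constraints of $\Omega_k$ that the path can reach are $(s_z)_i\ge-\sigma z_i$. The step $s_k$ is accepted and $x_{k+1}\in\mathcal N$.*

*Proof.* As long as $\|x_k+s\|\le\varrho$, F2 and (4) give

$$f(x_k+s)\le\Psi_k(s)+C\|s\|^3\le f_k+Cf_k^{3/2}+Cf(x_k+s)^{3/2}.$$

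Since $\bar f$ is small, continuity along the path shows that $f(x_k+s)\le2f_k$ and $\|x_k+s\|<\varrho$ throughout. Hence $\|s\|\le C\sqrt{f_k}$ and $\Psi_k(s)\ge-C\|s\|^3\ge-f_k$.

The active components of $-r_j=g_k+H_ks^j$ are therefore $\lambda_i(1+O(\sqrt{f_k}))$, and F1 gives (6). As $s$ is small and $s_z\le0$, no other constraint is reached.

Let $s=s_k$. By F2, the predicted decrease is at least $\frac12\max\{s^TH_ks,\,-g_k^Ts\}$. If $\|s_z\|\le c_1\|s_y\|$ for a small constant $c_1$, then (5) gives $s^TH_ks\ge c\|s\|^2$. Otherwise

$$-g_k^Ts\ge c\|s_z\|_1-C\sqrt{f_k}\,\|s_y\|\ge c\|s\|.$$

In both cases the predicted decrease is at least $c\|s\|^2$. It differs from the actual decrease by $O(\|s\|^3)$, so the step is accepted. □

For $p>\frac12$ we measure the distance to the active bounds by $\zeta_k=\max_i\lambda_i^{1/q}z_i$. By (4), $\zeta_k\le Cf_k$.

LEMMA 3.2. *If $p>\frac12$ and $\epsilon_1=0$, then*

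$$(1-\sigma)\zeta_k\le\zeta_{k+1}\le(\theta+C\sqrt{f_k})\,\zeta_k,\qquad f_{k+1}\le Cm\zeta_k+\tfrac12(1-\sigma)f_k.$$

*Proof.* No residual vanishes, so the path ends with $(s_z)_i=-\sigma z_i$ for some $i$. Put $t=t(s_k)$ and $u_i=\lambda_iz_i^q/\zeta_k^q$, so that $\max_iu_i=1$. By (6), the relative decrease of $z_i$ is $t\zeta_k^qu_i(1+O(\sqrt{f_k}))$. The largest relative decrease is $\sigma$, and thus $t\zeta_k^q=\sigma(1+O(\sqrt{f_k}))$. The new value of $\lambda_i^{1/q}z_i$ is therefore

$$\zeta_k\,u_i^{1/q}\bigl(1-\sigma u_i+O(\sqrt{f_k})\bigr).$$

This gives the upper bound on $\zeta_{k+1}$. The lower bound follows from $s_k\in\Omega_k$.

Now let $w=(-y,0)$. Expand $\Psi_k$ about $s^j$, and use F1, F2, (5) and $\|s^j_z\|\le\|z\|$:

$$\Psi_k(w)\ge\Psi_k(s_k)-r_j^Tw-C\|z\|^2.$$

Averaging with the weights $\pi_j/t$ gives

$$\Psi_k(s_k)\le\Psi_k(w)+w^TP_k^{-1}s_k/t+C\|z\|^2.$$

Since $w_z=0$, the middle term is at most $Cf_k\zeta_k^q$. Also $\Psi_k(w)\le f(0,z)+Cf_k^{3/2}$ and $f_{k+1}\le\Psi_k(s_k)+Cf_k^{3/2}$. Hence

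$$f_{k+1}\le C\|z\|_1+Cf_k\bigl(\zeta_k^q+\sqrt{f_k}\bigr),$$

and the claim follows for small $\bar f$. □

The next lemma bounds the length of one conjugate–gradient run. If the run were too long, F3 would give more decrease than the feasible region allows.

LEMMA 3.3. *If $p>\frac12$, then $j_k\le(1+C\sqrt{f_k})\,\omega^{-1}\bigl(\ln(f_k/\zeta_k^{2p})+C\bigr)$.*

*Proof.* We drop the index $k$ from $\hat H$, $\hat g$ and $\zeta$. Let $\mu\in[c,C]$ be the least eigenvalue of $\hat H_{yy}$. The other blocks satisfy $\|\hat H_{yz}\|\le C\zeta^p\le C\sqrt{f_k}$ and $\|\hat H_{zz}\|\le C\zeta^{2p}$.

By interlacing and A4, the $n-m$ largest eigenvalues of $\hat H$ lie in $J=[\mu,\mu\kappa']$, where $\kappa'=\kappa(1+C\sqrt{f_k})$. By the minimax principle and (5), the other $m$ lie in $[-C\zeta^{2p},C\zeta^{2p}]$. Let $\Pi$ be the orthogonal projector onto the eigenvectors of these $m$ small eigenvalues.

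Let $v$ be the coordinate vector of a variable that attains $\zeta$. Then $v^T\hat g\ge c\zeta^p$ and $\|(I-\Pi)v\|\le\|\hat Hv\|/\mu\le C\zeta^p$. Since $\|\hat g\|^2\le Cf_k$, we obtain

$$\|\Pi\hat g\|\ge v^T\hat g-\|(I-\Pi)v\|\,\|\hat g\|\ge c\zeta^p. \tag{7}$$

We may suppose that $j=j_k-1\ge1$. Let $Q$ be the Chebyshev polynomial of degree $j-1$ for $J$, normalized by $Q(0)=1$. Then $|Q|\le2e^{-(j-1)\omega'}$ on $J$, where $\omega'\ge\omega/(1+C\sqrt{f_k})$ corresponds to $\kappa'$. For $\tau\ge1$ define

$$R(\nu)=(1-\tau\nu)Q(\nu)=1-\nu\varphi(\nu).$$

The step $-\varphi(P_kH_k)P_kg_k$ decreases the model by

$$\sum_i\hat g_i^2\,\frac{1-R(\nu_i)^2}{2\nu_i},$$

where $\nu_i$ are the eigenvalues of $\hat H$ and $\hat g_i$ the components of $\hat g$ along its eigenvectors. The quotient is extended to $\nu=0$ by continuity.

On $J$ the quotient is at least $-C\tau^2e^{-2j\omega'}$. For $0<\nu\le\min\{\mu,1/\tau\}$ we have $0\le Q\le1$, so $R^2\le1-\tau\nu$. For $\nu<0$ we have $Q\ge1$, so $R^2\ge1-2\tau\nu$. In both ranges the quotient is at least $\tau/2$. Provided that the small eigenvalues are at most $1/\tau$, Lemma 3.1, F3 and (7) give

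$$2f_k\ge f_k-\Psi_k(s^j)\ge c_1\tau\zeta^{2p}-C\tau^2e^{-2j\omega'}f_k$$

for a constant $c_1>0$. Choose $\tau=3f_k/(c_1\zeta^{2p})$. For small $\bar f$ the proviso holds, and $\tau\ge c\zeta^{-q}\ge1$. It follows that $e^{j\omega'}\le C\tau$. □

THEOREM 3.1. *Let A1–A4 hold, and let $p>\frac12$, $S_k=I$, $\epsilon_1=0$, $x_0\in\mathcal N$ and $0<\epsilon<1$. Algorithm 2.1 reaches $f(x_k)\le\epsilon$ within $(\Lambda+C\ln M)/\ln(1/\theta)$ iterations, at a cost of at most*

$$A\Lambda^2+C(\Lambda+\ln M)\ln M.$$

*Proof.* By Lemma 3.1, the lemmas apply at every iteration. Lemma 3.2 gives $f_{k+1}/\zeta_{k+1}\le Cm+\frac12f_k/\zeta_k$, so $f_k\le CM\zeta_k$. For small $\bar f$ it also gives $\zeta_k\le\bar\theta^k$ with $\bar\theta=(1+\theta)/2$. Hence

$$\sum_k\sqrt{f_k}\le\sum_k\min\{1,C\sqrt M\,\bar\theta^{k/2}\}\le C\ln M. \tag{8}$$

By Lemma 3.2 again, $\zeta_l\le M^C\theta^{l-k}\zeta_k$ whenever $k\le l$.

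Let $l$ be the last index with $f_l>\epsilon$; if there is none, there is nothing to prove. Then $\zeta_l\ge\epsilon/(CM)$. With $\Lambda'=\Lambda+C\ln M$ we get

$$0\le\ln(1/\zeta_k)\le\Lambda'-(l-k)\ln(1/\theta),\qquad k\le l.$$

The case $k=0$ bounds the number of iterations. Summing over $k$ gives

$$\sum_{k\le l}\ln(1/\zeta_k)\le\frac{\Lambda'^2}{2\ln(1/\theta)}+\Lambda'.$$

Lemma 3.3 gives $j_k\le(1+C\sqrt{f_k})\,\omega^{-1}(q\ln(1/\zeta_k)+C\ln M)$. Using (8), the cost is at most $A\Lambda'^2+C\Lambda'\ln M$. □

The first segment of the path gives two more bounds, valid for every tolerance.

THEOREM 3.2. *Let A1–A4 hold, and let $S_k=I$, $\epsilon_1\in[0,1)$ and $x_0\in\mathcal N$. If $p=\frac12$, then $j_k\le C$ and $f_{k+1}\le(1-c)f_k$, so the cost is $O(\Lambda)$. If $p=1$, then $f_k\le Cm/k$.*

*Proof.* The first segment has $\ell_0\ge c$. This follows from F3 if the segment is completed, and from (6) if it meets a bound. Hence $f_k-f_{k+1}\ge c\|\hat g_k\|^2$. Also $\|\nabla_yf\|\ge c\|y\|-C\|z\|$.

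For $p=\frac12$, these facts and (4) give $\|\hat g_k\|^2\ge cf_k$. Moreover (6) and $s_k\in\Omega_k$ give $t(s_k)\le C$, while F1 and F3 give $t(s_k)\ge c(j_k-1)$.

For $p=1$ they give $\|\hat g_k\|^2\ge cf_k^2/m$, so $1/f_{k+1}\ge1/f_k+c/m$. □

**4. A lower bound for Krylov trial steps.** A *scaled Krylov method* is any rule that generates strictly feasible iterates $x_{k+1}=x_k+s_k$ with

$$s_k=-\varphi_k(P_kH_k)P_kg_k,\qquad \varphi_k(0)\ge0,\qquad \sigma(a-x_k)\le s_k\le\sigma(b-x_k),$$

where $\varphi_k$ is a real polynomial of degree less than $j_k$ and $j_k\ge1$. Its cost is $\sum j_k$. The polynomials may be chosen with full knowledge of the problem, and $f$ need not decrease. In this section we allow $\sigma=1$, which covers every rule for varying the fraction to the boundary.

The number $\varphi_k(0)$ is the sum of the reciprocals of the roots of $1-\nu\varphi_k(\nu)$. The sign condition therefore holds whenever these roots are positive. Algorithm 2.1 belongs to the class for every $\epsilon_1$ and $S_k$, since $\varphi_k(0)=t(s_k)$ for accepted steps and $\varphi_k=0$ for rejected ones.

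THEOREM 4.1. *Let $p>\frac12$, $\sigma\in(0,1]$, $\kappa>1$ and $\bar f\in(0,1]$. For all small $\epsilon$ there are a convex quadratic problem with $O(\Lambda^2)$ variables that satisfies A1–A4 with $L=\kappa$, and a starting point with $f(x_0)\le\bar f$, $\|x_0\|^2\le2\bar f$ and $M=O(\Lambda^2)$, such that every scaled Krylov method has cost at least*

$$A\Lambda^2-O(\Lambda\ln\Lambda)$$

*before it reaches $f(x_k)\le\epsilon$. The constants depend only on $p,\sigma,\kappa,\bar f$.*

*Proof.* Let $N=\lceil A\Lambda^2\rceil$ and $m=\lceil q\Lambda^2\rceil+1$. Let $\nu_1,\ldots,\nu_N$ be the zeros of the Chebyshev polynomial of degree $N$ for $[1,\kappa]$. The problem is to minimize

$$f(y,z)=\tfrac12\sum_{i=1}^N\nu_iy_i^2+\sum_{i=1}^mz_i\quad\text{subject to } z\ge0,$$

starting from

$$(y_0)_i=\Bigl(\frac{\bar f}{\kappa N}\Bigr)^{1/2},\qquad (z_0)_i=\frac{\bar f}{2m}\,e^{-(i-1)/(q\Lambda)}.$$

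The stated properties of the problem and of $x_0$ are immediate, and $(z_0)_m\le\epsilon$.

Put $t_k=\varphi_k(0)$, $R_k(\nu)=1-\nu\varphi_k(\nu)$ and $v_{k,i}=(z_k)_i^q$. An iteration acts by

$$(y_{k+1})_i=R_k(\nu_i)(y_k)_i,\qquad v_{k+1,i}=v_{k,i}(1-t_kv_{k,i})^q,\qquad 0\le t_kv_{k,i}\le\sigma. \tag{9}$$

Suppose that $f(x_l)\le\epsilon$, and let $W=\sum_{k<l}j_k$. We may assume that $W<N$, since otherwise we are done. In particular $l<N$ and $j_k<N$.

*Large values of $t_k$ are expensive.* Suppose that $t_k\ge2N$. The reciprocals of the fewer than $N$ complex roots of $R_k$ sum to $t_k$. So some root has $|\vartheta_k|\le N/t_k\le\frac12$, and then $|1-\nu/\vartheta_k|\ge t_k/(2N)$ for all $\nu\ge1$.

Remove one such factor from $\prod_{k<l}R_k$ for each of these $k$. What remains is a complex polynomial $Q$ of degree at most $W$ with $Q(0)=1$. Expand $Q=\sum_{r\le W}c_rT_r$ in the Chebyshev polynomials for $[1,\kappa]$. Discrete orthogonality and $|T_r(0)|=\cosh r\omega$ give

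$$\frac1N\sum_i|Q(\nu_i)|^2\ge\frac12\sum_r|c_r|^2,\qquad 1=|Q(0)|\le Ce^{W\omega}\Bigl(\sum_r|c_r|^2\Bigr)^{1/2}.$$

Since $\|y_l\|^2\le2\epsilon\le1$, it follows from (9) that

$$\omega W\ge\sum_{k<l}\ln^+\frac{t_k}{2N}-C, \tag{10}$$

where $\ln^+$ is the positive part of the logarithm.

*The active variables shrink at a limited rate.* We construct indices $1=i_0\le i_1\le\cdots$ such that $v_{k,i}$ is nonincreasing in $i$ for $i\ge i_k$, with consecutive ratios at most $e^{1/\Lambda}$. Put $V_k=v_{k,i_k}$. We stop at the first index $k_1$ with $V_{k_1}<2p\epsilon^q$. This happens by iteration $l$, because $\|z_l\|_\infty\le\epsilon$.

Let $k<k_1$ and $\psi(v)=v(1-t_kv)^q$. On $[0,1/t_k]$, the function $\psi$ increases up to $\bar v=1/(2pt_k)$ and then decreases, and $\psi(v)/v$ is nonincreasing. (If $t_k=0$, take $\bar v=\infty$.) We have $\bar v\ge V_k/(2p)\ge\epsilon^q\ge v_{k,m}$. So there is a first index $i_{k+1}\ge i_k$ with $v_{k,i_{k+1}}\le\bar v$.

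On $[0,\bar v]$ the map $\psi$ preserves order and does not increase ratios, so the required property passes to $k+1$. Moreover $v_{k,i_{k+1}}\ge e^{-1/\Lambda}\min\{V_k,\bar v\}$. Using $t_kV_k\le\sigma$ and (2), we obtain

$$V_k\ge V_{k+1}\ge e^{-1/\Lambda}\max_{0\le v\le V_k}\psi(v)\ge e^{-1/\Lambda}\theta^qV_k.$$

Thus $\alpha_k=\ln(1/V_k)$ increases by at most $\Delta=q\ln(1/\theta)+1/\Lambda$ per iteration. It starts at $\alpha_0=O(\ln\Lambda)$ and ends above $\alpha_*=q\Lambda-\ln2p$.

*Summation.* Call iteration $k<k_1$ *short* if $t_kV_k<1/N$, and *long* otherwise. In a short iteration $i_{k+1}=i_k$, so $\alpha_{k+1}-\alpha_k\le2q/N$. All short iterations together therefore advance $\alpha_k$ by at most $2q$.

In a long iteration, $\ln(t_k/2N)\ge\alpha_k-\ln(2N^2)$. Put $\bar\alpha=\max\{\alpha_0,\ln(2N^2)\}+\Delta$, which is $O(\ln\Lambda)$. Then

$$\Delta\ln^+\frac{t_k}{2N}\ge\int_{\alpha_k}^{\alpha_{k+1}}(\alpha-\bar\alpha)^+\,d\alpha.$$

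The long iterations cover $[\bar\alpha,\alpha_*]$ except for a set of length at most $2q$. Hence

$$\Delta\sum_{k<l}\ln^+\frac{t_k}{2N}\ge\tfrac12(\alpha_*-\bar\alpha)^2-2q\alpha_*=\tfrac12q^2\Lambda^2-O(\Lambda\ln\Lambda).$$

Substituting in (10) gives the result. □

Theorems 3.1 and 4.1 together determine the worst case.

COROLLARY 4.1. *Let $p>\frac12$ and $\sigma\in(0,1)$. Consider the problems satisfying A1–A4, with starting points in $\mathcal N$ such that $M\le\Lambda^3$. The worst–case cost of Algorithm 2.1 with $S_k=I$ and $\epsilon_1=0$ is $A\Lambda^2+O(\Lambda\ln\Lambda)$. So is the least worst–case cost of any scaled Krylov method.*

The dimension must grow for this to hold. For fixed $n$ we have $j_k\le n$, and Theorem 3.1 gives a cost of $O(n(\Lambda+\ln M))$.

**5. Positive truncation tolerances.** The implementation in [4] uses $p=1$ and a fixed $\epsilon_1>0$. The truncation test measures the residual in the norm given by $P_k$, which jumps when a gradient component changes sign. A residual can thus be small in the current norm and large in the next one.

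We show that this can recur forever, so that the $1/k$ bound of Theorem 3.2 is attained. The alternation in the example is related to the two–cycles of restarted conjugate gradients studied by Forsythe [5].

THEOREM 5.1. *Let $p=1$, fix $\epsilon_1,\sigma,\eta\in(0,1)$ and $\delta_0>0$, and let $S_k$ be $I$ or $D_k$. There is a strongly convex quadratic problem in three variables, with a strictly complementary minimizer $0$ and $f(0)=0$, that has the following property. Every neighborhood of $0$ contains a nonempty open set of starting points from which Algorithm 2.1 accepts every step and satisfies $\liminf_k kf(x_k)>0$.*

*Proof.* Define $K>1$ by $K+1/K=1+2/\epsilon_1^2$. Let $\mathbf 1=(1,1)^T$ and

$$B=\begin{pmatrix}1&\chi\\ \chi&1\end{pmatrix},\qquad P=\begin{pmatrix}K&0\\0&1\end{pmatrix}.$$

We shall first choose $\chi<1$ close to $1$, and then $\beta\in\mathbb R$. The problem is to minimize

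$$f(y,z)=\tfrac12(y+\beta z\mathbf 1)^TB(y+\beta z\mathbf 1)+z+\tfrac12z^2$$

subject to $y_1,y_2\ge-\sqrt K$ and $z\ge0$. It is strongly convex, $\nabla f(0)=(0,0,1)^T$, and it is symmetric in $y_1$ and $y_2$. Constants in this proof may depend on the problem.

*Two conjugate–gradient steps.* Consider points with small $z>0$ at which

$$\nabla_yf=zu,\qquad u=G\,(1,-\xi)^T,\qquad G,\xi>0.$$

We use $(G,\xi,z)$ as coordinates. At such points $\nabla_zf=1+z+\beta z\mathbf 1^Tu$ and $D^2=\operatorname{diag}(P_y,z^2)$, where

$$P_y=P+2\sqrt K\,z\bigl((B^{-1}u)_1-\beta\bigr)\operatorname{diag}(1,0)+O(z^2).$$

The scaled data $\hat H$ and $\hat g/z$ extend smoothly to $z=0$, with values $\operatorname{diag}(P^{1/2}BP^{1/2},0)$ and $(P^{1/2}u,1)$.

For $\chi$ near $1$ and $\xi$ near $1/K$, the vectors $u$ and $BPu$ are independent. The limiting $\hat H$ is then positive definite on the second Krylov subspace. So $D^{-1}s^1/z$ and $D^{-1}s^2/z$ are smooth in $(G,\xi,z)$ up to $z=0$. In particular $s^2$ changes $z$ to $z^+=z-tz^2$, where $t$ is smooth. At $z=0$, $t$ is the sum of the reciprocals of two positive Ritz values, and it does not depend on $\beta$.

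Let $zh$ be the value of $\nabla_yf$ after the step $s^2$. The new gradient is orthogonal to $D^2g$ and to $D^2(\nabla^2f)D^2g$, where $g$ is the old gradient. After division by $z^2$, these conditions read

$$\begin{aligned}h^TP_yu+1+2z+\beta z\mathbf 1^T(u+h)&=O(z^2),\\ (P_yh+\beta z\mathbf 1)^TB(P_yu+\beta z\mathbf 1)&=O(z^2).\end{aligned} \tag{11}$$

*The limit $z=0$.* Here (11) gives $h=G'(-X(\xi),1)^T$ with $G'=\Phi(\xi)/G$, where

$$X(\xi)=\frac{\chi K-\xi}{K(K-\chi\xi)},\qquad \Phi(\xi)=\frac1{\xi+KX(\xi)}.$$

Thus $h$ has the same form as $u$ with the two components exchanged. By symmetry we may exchange $y_1$ and $y_2$ and describe the new point by

$$G^+=h_2z/z^+,\qquad \xi^+=-h_1/h_2,\qquad z^+=z-tz^2.$$

For $\chi=1$ we have $X\equiv1/K$ and $\Phi=1/(1+\xi)$. So for $\chi$ near $1$, $X$ has a fixed point $\xi_*$ near $1/K$, around which $|X'|<\frac14$. Put $G_*=\Phi(\xi_*)^{1/2}$.

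The squared scaled residuals, divided by $z^2$, tend to

$$\rho_0=u^TPu+1,\qquad \rho_1=\rho_0^2\,\frac{(BPu)^TP(BPu)}{(u^TPBPu)^2}-\rho_0,\qquad \rho_2=h^TPh+1.$$

These expressions are continuous at $\chi=1$. There $\xi_*=1/K$ and $G_*^2=K/(K+1)$, and at $(G_*,\xi_*)$ we find

$$\rho_0=K+1/K,\qquad \rho_1/\rho_0=2K/(K-1)^2,\qquad \rho_2=2.$$

By the choice of $K$,

$$\frac{\rho_2}{\rho_0}=\frac{2\epsilon_1^2}{2+\epsilon_1^2}<\epsilon_1^2<\frac{2\epsilon_1^2}{2-\epsilon_1^2}=\frac{\rho_1}{\rho_0}.$$

Hence, for $\chi$ near $1$ and $(G,\xi,z)$ near $(G_*,\xi_*,0)$, the truncation test fails at $s^1$ and holds at $s^2$. Both points are interior to $\Omega_k$, since their norms and scaled norms are $O(z)$ and their last components are $O(z^2)$. The algorithm therefore returns $s^2$. It accepts the step because the model is exact, so $\delta_k\ge\delta_0$ persists. It remains to keep the iterates in this neighborhood.

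*The first–order term.* Put

$$U=\ln(G/G_*)+\mu(\xi-\xi_*),\qquad \mu=-\frac{\Phi'(\xi_*)}{\Phi(\xi_*)(1+X'(\xi_*))}.$$

At $z=0$ this choice gives $U^+=-U+O((\xi-\xi_*)^2)$. So, when $\xi-\xi_*=O(z)$,

$$U^+=-U+zF(U)+O(z^2), \tag{12}$$

where $F=\partial U^+/\partial z$, evaluated at $\xi=\xi_*$ and $z=0$.

Differentiating (11) shows that $\partial h/\partial z$ at $z=0$ is affine in $\beta$. Hence $F=F_0+\beta F_1$, with $F_0$ and $F_1$ independent of $\beta$. If $v$ is the coefficient of $\beta$ in $\partial h/\partial z$, then

$$F_1=\frac{v_2-\mu(v_1+\xi_*v_2)}{G'},$$

$$v^TPu=-\mathbf 1^T(u+h)+\cdots,\qquad v^TPBPu=-\mathbf 1^TBP(u+h)+\cdots.$$

The dots stand for the terms produced by the part $-2\sqrt K\beta z\operatorname{diag}(1,0)$ of $P_y$. They are bilinear in $u$ and $h$, and so independent of $G$. They add a multiple of $1/G$ to $v$, and hence only a constant to $F_1$. We omit them.

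None of these equations involves $B^{-1}$, so $F_1$ extends smoothly to $\chi=1$. There $B=\mathbf 1\mathbf 1^T$, $\mathbf 1^TPh=0$ and $\mu=1/(1+\xi_*)$. The equations become

$$F_1=G(v_2-v_1),\qquad Kv_1-v_2/K=-(1-1/K)(1+G'/G),\qquad Kv_1+v_2=-2.$$

They give $v_2-v_1=(1-1/K)(G'/G-1)$. Since $G=G_*e^U$ and $G'=G_*e^{-U}$,

$$F_1(U)=-2(1-1/K)\,G_*\sinh U+\text{constant}.$$

Thus $F_1'(0)\ne0$ for $\chi$ near $1$. Fix such a $\chi<1$ that also meets the earlier requirements. Then fix $\beta$ so that $F'(0)>0$.

*An invariant open set.* Let $\tilde U=U-zF(0)/2$. Choose $U_0>0$ so small that $F'\ge c>0$ on $[-U_0,U_0]$, and that the conclusion about the truncation test holds for $|U|\le2U_0$ when $\xi-\xi_*$ and $z$ are small. On a fixed neighborhood of $(G_*,\xi_*,0)$ we have $|\xi^+-X(\xi)|\le C_0z$ for some $C_0>0$. Define

$$\mathcal O=\{|\tilde U|<U_0,\ \ |\xi-\xi_*|<4C_0z,\ \ 0<z<\bar z\}.$$

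For small $\bar z$, points of $\mathcal O$ satisfy $z/2<z^+<z$ and $|\xi^+-\xi_*|\le2C_0z<4C_0z^+$. By (12),

$$\tilde U^+=-\tilde U+z\bigl(F(\tilde U)-F(0)\bigr)+O(z^2).$$

Hence $|\tilde U^+|\le(1-cz)U_0+O(z^2)<U_0$. So the iteration maps $\mathcal O$ into itself, up to the exchange of $y_1$ and $y_2$.

The set $\mathcal O$ is nonempty and open, and it lies within $O(\bar z)$ of the minimizer. On it $t$ is bounded, so $1/z_{k+1}\le1/z_k+C$. Therefore $f(x_k)\ge z_k\ge1/(z_0^{-1}+Ck)$. □

**6. Conclusions.** The exponents $p\ge\frac12$ share one global convergence theorem in [4], but their local costs differ. At $p=\frac12$ the cost is $O(\ln(1/\epsilon))$, with a constant that may depend on the multipliers. For $p>\frac12$ and $\epsilon_1=0$, the outer rate $\theta$ does not depend on the problem, but the worst–case cost in high dimension is $A\ln^2(1/\epsilon)$.

Improving this constant requires leaving the class of Section 4. One may, for example, add the diagonal term of Coleman and Li, project the step, or carry directions from one outer iteration to the next. Our lower bound says nothing about such methods.

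For $p=1$, no fixed positive tolerance guarantees linear convergence on all nondegenerate problems. The example of Section 5 depends on $\epsilon_1$ and is ill conditioned when $\epsilon_1$ is small. On that same problem, the algorithm with $S_k=I$ and $\epsilon_1=0$ converges linearly by Theorem 3.1. Minimizers without strict complementarity are not covered by any of these results.
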